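# The Exact Trade-off between Positive and Negative Updates for Perceptrons with Uneven Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2002) extended Novikoff's theorem to the perceptron algorithm with uneven margins. Their theorem bounds the total number of updates and guarantees a fraction below $1/\sqrt8$ of the attainable margins. We determine how many updates each class needs separately. Suppose that the classes lie in balls of radii $R_{+1}$ and $R_{-1}$, that they are a distance $\Delta$ apart, and that the required margins add up to $\rho<\Delta$. We give an algorithm which makes at most $(1+o(1))T_j$ updates on class $j$ whenever the budgets $T_{\pm1}$ are large and

$$\frac{R_{+1}^2}{T_{+1}}+\frac{R_{-1}^2}{T_{-1}}\le\frac1{H(\rho,\Delta)},$$

where $H$ is an explicit function. In high dimensions no on-line algorithm for hyperplanes can improve on this curve, even by a constant factor. For general classifiers we also find the trade-off in low dimensions, up to constant factors.

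## 1. Introduction

In document categorisation the positive class is usually small and concentrated on one topic, while the negative class contains everything else. Errors on the two classes have different costs. The perceptron algorithm with uneven margins (PAUM) of Li et al. (2002) responds to this by asking for a different margin on each class. Its analysis generalises the results of Novikoff (1962) and Krauth and Mézard (1987).

Stronger margin guarantees are known. For data of radius $R$ and margin $\Gamma$, ALMA (Gentile 2001) and ROMMA (Li and Long 2002) reach a fraction $1-\varepsilon$ of the margin in $O(R^2/(\varepsilon\Gamma)^2)$ updates. PUMMA (Ishibashi et al. 2008) does so with a bias. Ho-Nguyen et al. (2025) give translation-invariant bounds in terms of the larger class diameter. When the worst examples can be selected from the sample, order $1/\varepsilon$ steps are sufficient and necessary (Gärtner and Jaggi 2009). Methods which combine all examples in every step need fewer steps still (Karmarkar et al. 2026), but they count a different resource.

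All these bounds charge the two classes together. Helmbold et al. (2000) studied separate counts of false positives and false negatives for general concept classes. To our knowledge, the attainable pairs of counts have not been determined for hyperplanes with margins.

In this paper we determine them with a new algorithm, the *perceptron algorithm with uneven rates* (PAUR). It attains any fixed fraction of the margins below one. Its update counts on the two classes can be traded against each other, and the bound for the positive class can be made independent of the spread of the negative class. Its leading constant is optimal for every margin fraction and every ratio of the two counts.

Section 2 presents the algorithm, the upper and lower bounds, and some extensions. Section 3 compares the bounds with those of the PAUM.

## 2. The Perceptron Algorithm with Uneven Rates

Let $\boldsymbol z$ be a sample of $m$ feature vectors $\mathbf x_i\in\mathbb R^n$ with labels $y_i\in\{-1,+1\}$, both of which occur. For $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+b$ and $j\in\{-1,+1\}$, the margin on class $j$ is

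$$\gamma_j(\mathbf w,b,\boldsymbol z):=\min_{i:\,y_i=j}\frac{j\,f(\mathbf x_i)}{\|\mathbf w\|}.$$

We write $t_j$ for the number of updates on class $j$, and $t=t_{+1}+t_{-1}$.

The PAUM has a learning rate $\eta$ and two thresholds $\tau_{\pm1}$, the larger of which we call $\tau_{\max}$. Let $R:=\max_i\|\mathbf x_i\|$. Li et al. (2002, Theorem 2.1) prove that

$$t\le\frac{4(R^2+\tau_{\max}/\eta)}{\Gamma^2},\qquad \gamma_j>\frac{\Gamma_j\,\tau_j}{\sqrt8\,(\eta R^2+\tau_j)}.\tag{2.1}$$

Here $\Gamma$ is an attainable common margin, and $\Gamma_{\pm1}$ are attainable margins proportional to $\eta R^2+\tau_{\pm1}$. The bias of the PAUM equals $\eta R^2(t_{+1}-t_{-1})$, so the norm bound in their proof gives

$$(t_{+1}-t_{-1})^2\le2t\left(1+\frac{\tau_{\max}}{\eta R^2}\right).$$

In a long run the PAUM therefore updates almost equally often on the two classes, however uneven its thresholds are.

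To obtain uneven counts, we give each class its own rate $\eta_j$ and its own target margin $\rho_j\ge0$. Put $\rho:=\rho_{+1}+\rho_{-1}$. The $s$th update, made on example $i_s$, receives a weight $a_s$ and a small penalty $\beta_s$. These define a linear and a quadratic form,

$$L_t(f):=\sum_{s\le t}a_sy_{i_s}f(\mathbf x_{i_s}),\qquad Q_t(f):=\|\mathbf w\|^2+\sum_{s\le t}a_s\beta_sf(\mathbf x_{i_s})^2 .$$

**Algorithm 1** PAUR

**Require:** margins $\rho_{\pm1}\ge0$, rates $\eta_{\pm1}>0$, a precision $\theta\in(0,1)$

- $\mathbf w_0=\mathbf 0$; $b_0=0$; $t=0$; $M_{+1}=M_{-1}=\theta^{-5}\max_j\eta_j$
- **repeat**
  - **for** $i=1$ to $m$, **if** $y_i(\langle\mathbf w_t,\mathbf x_i\rangle+b_t)\le\rho_{y_i}\|\mathbf w_t\|$ **then**
    - $t\leftarrow t+1$; $i_t=i$; $j=y_i$
    - $a_t=\eta_j(1+\rho\sqrt{M_j})$; $M_j\leftarrow M_j+a_t$
    - $\beta_t=(\eta_j/\max\{M_{+1},M_{-1}\})^{3/4}$
    - $(\mathbf w_t,b_t)=\operatorname{argmax}_f\,(2L_t(f)-Q_t(f))$
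- **until** a whole pass causes no update
- **return** $(\mathbf w_t,b_t)$

The hypothesis is a weighted form of the second-order perceptron (Cesa-Bianchi et al. 2005), with an unregularised bias. The penalties are large enough to remove the effect of the unknown class centres, and small enough to leave the leading constant unchanged.

*Remark.* A test costs $O(n)$ operations. An update is a rank-one change to a linear system and costs $O(n^2)$. Since $\mathbf w_t$ lies in the span of the stored examples, kernels can be used.

### 2.1. Novikoff's Theorem for Each Class

For $0\le\rho<\Delta$, define

$$H=H(\rho,\Delta):=\int_0^{(\Delta-\rho)^{-2}}\frac{dM}{1+\rho\sqrt M}=\frac2{\rho^2}\left(\frac{\rho}{\Delta-\rho}-\ln\frac{\Delta}{\Delta-\rho}\right),\tag{2.2}$$

with $H(0,\Delta)=\Delta^{-2}$. The product $\Delta(\Delta-\rho)H$ always lies between 1 and 2.

**Theorem 2.1.** *For every $\alpha\in[0,1)$ there is a constant $C$ with the following property. Suppose that class $j$ of $\boldsymbol z$ lies in some ball of radius $R_j>0$, and that some hyperplane has margins $\gamma_j\ge\Gamma_j>0$ for $j=\pm1$. Put $\Delta:=\Gamma_{+1}+\Gamma_{-1}$. Choose $\rho\le\alpha\Delta$ and rates with*

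$$\eta_{+1}R_{+1}^2+\eta_{-1}R_{-1}^2\le1,\tag{2.3}$$

*and let $T_j:=H/\eta_j$. If $(\min_jT_j)^{-1/6}\le\theta\le1/C$, then in any order of presentation:*

1. *The PAUR makes $t_j\le(1+C\theta)\,T_j$ updates on class $j$, for both $j$.*
2. *Its solution satisfies $\gamma_j(\mathbf w_t,b_t,\boldsymbol z)>\rho_j$, for both $j$.*

Appendix A contains the proof. The algorithm is told neither $\Delta$ nor the centres of the balls. Choosing $\rho_j=\alpha\Gamma_j$ gives the fraction $\alpha$ of both margins. In terms of the budgets, (2.3) reads

$$\frac{R_{+1}^2}{T_{+1}}+\frac{R_{-1}^2}{T_{-1}}\le\frac1H.\tag{2.4}$$

One solution is $T_j=2R_j^2H$, for which each class pays only for its own radius. A bound based on the larger radius loses a factor of order $(R_{-1}/R_{+1})^2$ on a concentrated positive class. Allowing more negative updates brings $T_{+1}$ down towards $R_{+1}^2H$.

Theorem 2.1 needs large budgets and absolute targets $\rho_j$. Both requirements can be dropped if we give up the sharp constant.

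**Proposition 2.2.** *Let $\boldsymbol z$ be as in Theorem 2.1 and let $\varepsilon\in(0,1)$. There is an algorithm, given only $\varepsilon$ and the ratio $\Gamma_{+1}/\Gamma_{-1}$, which uses $O(n)$ operations per update and returns margins $\gamma_j\ge(1-\varepsilon)\Gamma_j$. It makes*

$$t_j\le\frac{600\,R_j(R_j+\Delta)}{\varepsilon\Delta^2}$$

*updates on class $j$.*

This algorithm is the known Schlesinger–Kozinec iteration (see Franc and Hlaváč 2003), run with successively finer tolerances as in Panagiotakopoulos and Tsampouka (2011). Appendix B gives the class-wise analysis.

### 2.2. A Matching Lower Bound

Consider any on-line algorithm which announces a pair $(\mathbf w,b)$ before each example. Its time and memory are unrestricted, and the next example may depend on the announced pair. Call $(\mathbf x,y)$ a *violation* if $y(\langle\mathbf w,\mathbf x\rangle+b)\le\rho_y\|\mathbf w\|$. The PAUR updates exactly on its violations.

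**Theorem 2.3.** *Let $\rho<\Delta$ and let (2.3) hold with equality. Put $T_j:=H/\eta_j$, $\pi_j:=\eta_jR_j^2$ and $\zeta:=2\rho\max_j\sqrt{\eta_j}$. Assume that $\zeta<1$ and $n\ge\max_jT_j/\pi_j$. Then every such algorithm can be forced to incur $t_j$ violations on class $j$, where*

$$\sum_{j=\pm1}\pi_j\,\frac{t_j+1}{T_j}>(1-\zeta)^2 .\tag{2.5}$$

*The examples of class $j$ have norm at most $R_j$, and they are separated with margins $\Gamma_j=\pi_j\Delta$.*

The proof is in Appendix C. The $\pi_j$ add up to one, so $t_j>(1-\zeta)^2T_j-1$ for at least one class. For $\rho\le\alpha\Delta$ with $\alpha$ fixed, we have $\zeta=O((\min_jT_j)^{-1/2})$. Hence (2.4) is asymptotically the exact set of attainable budgets.

### 2.3. Low-Dimensional Feature Spaces

Theorem 2.3 uses many dimensions. When $n$ is small, $O(n\ln(R/\Gamma))$ mistakes suffice in total (Gilad-Bachrach et al. 2004). If votes of hyperplanes are allowed, the positive class can do much better. In this subsection $t_j$ counts misclassified examples of class $j$.

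**Theorem 2.4.** *Consider sequences in the ball of radius $R$ about the origin which are separated with margin $\Gamma$ by a hyperplane with unit normal and $|b|\le R$. For $K\ge1$ let*

$$B:=\frac nK\ln\left(1+\frac{KR^2}{n\Gamma^2}\right).$$

*There is an absolute constant $C$ such that:*

1. *Some deterministic classifier, given $R$, $\Gamma$ and $K$, has $t_{+1}\le CB$ and $t_{-1}\le Ce^KB$.*
2. *If $K\le n/C$ and $\Gamma\le R/C$, every deterministic classifier can be forced to have $t_{+1}\ge B/C$ or $t_{-1}\ge e^KB/C$.*

The choice $K=\ln(e+R^2/(n\Gamma^2))$ keeps Novikoff's order $R^2/\Gamma^2$ in total and gives $t_{+1}=O(n)$, however small the margin is.

The proof, in Appendix D, combines asymmetric voting (Helmbold et al. 2000) with a Gaussian comparison argument (Kakade and Ng 2005). Voting over a finite cover would already give order $(n/K)\ln(R/\Gamma)$. Theorem 2.4 adds the correct argument of the logarithm and the matching lower bound. We make no claim about the running time of this vote.

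### 2.4. An Uneven λ Trick for Inseparable Samples

Take any $f$ with unit normal and any $\Gamma_{\pm1}>0$ with sum $\Delta$. Let

$$D_j^2:=\sum_{i:\,y_i=j}d_i^2,\qquad d_i:=\max\{0,\Gamma_{y_i}-y_if(\mathbf x_i)\}.$$

We follow Freund and Schapire (1999), but with one parameter per class. Append $\sqrt{\lambda_{y_i}}\,\mathbf e_i$ to $\mathbf x_i$, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^m$, and append the coordinates $y_id_i/\sqrt{\lambda_{y_i}}$ to the normal. The squared radii become $R_j^2+\lambda_j$, and the margins are divided by $(1+\sum_jD_j^2/\lambda_j)^{1/2}$.

Now put $E^2:=\sum_jR_j^2/T_j$ and $\lambda_j:=ED_j\sqrt{T_j}$, leaving a class unchanged if $D_j=0$. For $\rho=0$, condition (2.4) becomes

$$\sqrt{\frac{R_{+1}^2}{T_{+1}}+\frac{R_{-1}^2}{T_{-1}}}+\frac{D_{+1}}{\sqrt{T_{+1}}}+\frac{D_{-1}}{\sqrt{T_{-1}}}\le\Delta .$$

Noise in the negative class can thus be absorbed by raising the negative budget alone.

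## 3. Comparison of the Bounds

Suppose that an update on class $j$ costs $c_j>0$, and let $S:=\sqrt{c_{+1}}R_{+1}+\sqrt{c_{-1}}R_{-1}$. The budgets $T_j=SHR_j/\sqrt{c_j}$ satisfy (2.4) with equality, and their total cost is $S^2H$. They also give $\pi_j/T_j=c_j/(S^2H)$ in (2.5). Therefore, when both budgets grow with $\rho/\Delta$ fixed, the minimax cost in high dimensions is

$$(1+o(1))\left(\sqrt{c_{+1}}R_{+1}+\sqrt{c_{-1}}R_{-1}\right)^2H(\rho,\Delta).$$

Table 1 evaluates this in the symmetric case $R_j=R$, $\Gamma_j=\Gamma$, $c_j=1$, where uneven radii give no advantage. To guarantee the margin fraction $\alpha$ there, (2.1) needs a bound of $4R^2/((1-\sqrt8\alpha)\Gamma^2)$ updates.

| Margin fraction $\alpha$ | 0 | 1/4 | 1/3 | 1/2 | 9/10 |
|---|---|---|---|---|---|
| PAUM, bound (2.1) | 4 | 13.7 | 69.9 | no guarantee | no guarantee |
| PAUR and lower bound | 1 | 1.46 | 1.70 | 2.45 | 16.5 |

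*Table 1.* Leading coefficient of $R^2/\Gamma^2$ in the total number of updates.

## 4. Conclusions

Uneven thresholds control where a perceptron places its hyperplane, and uneven rates control which class receives its updates. With both, we reach the optimal trade-off (2.4) for every fixed margin fraction below one.

Three questions remain open. We do not know whether the sharp constant is attainable with $O(n)$ operations per update, or uniformly as $\rho$ approaches $\Delta$. Nor do we know the low-dimensional trade-off for algorithms which must hold a single hyperplane.

## A. Proof of Theorem 2.1

Part 2 follows from the stopping rule once part 1 is proved. The final $\mathbf w_t$ is nonzero because both labels occur.

Multiplying all lengths by $c$ and both rates by $c^{-2}$ changes neither the sequence of updates nor the $T_j$. So assume $\Delta-\rho=1$. Constants in $O(\cdot)$ depend only on $\alpha$. With $\eta:=\max_j\eta_j$ and $M_0:=\eta\theta^{-5}$, we then have

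$$\Delta=O(1),\qquad 1-\alpha\le H\le1,\qquad\eta\le\theta^6,\qquad M_0\le\theta.$$

Write $(\mathbf x_s,y_s)$ for the example of the $s$th update and $f_s$ for the hypothesis after it. Write $M_{j,s}$ for the counters after it, and $M_s:=\max_jM_{j,s}$.

We shall show that $M_{t-1}\le2$ implies $M_t\le1+O(\theta)$. For small $\theta$ the latter bound then holds throughout, by induction. So assume $M_{t-1}\le2$. Then $a_s=O(\eta)$ for all $s\le t$, and $M_t\le3$. Every estimate below also holds at all earlier times.

**One update.** Put $\widehat{\mathbf x}:=(\mathbf x',1)'$ and $\mathbf v_t:=\sum_{s\le t}a_sy_s\widehat{\mathbf x}_s$. The matrix $A_t$ of $Q_t$ is positive definite for $t\ge1$, and $f_t$ has coefficient vector $A_t^{-1}\mathbf v_t$. Define $q_0:=0$ and

$$q_t:=\mathbf v_t'A_t^{-1}\mathbf v_t,\qquad \ell_t:=\widehat{\mathbf x}_t'A_t^{-1}\widehat{\mathbf x}_t=\max_{f\ne0}\frac{f(\mathbf x_t)^2}{Q_t(f)}.$$

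Then $\|\mathbf w_t\|^2\le Q_t(f_t)=q_t$. By the Cauchy–Schwarz inequality,

$$L_t(f)^2\le q_t\,Q_t(f)\quad\text{for every affine }f.\tag{A.1}$$

For $t\ge2$ we have $A_t\succeq A_{t-1}$, and the Sherman–Morrison formula gives $A_t^{-1}\widehat{\mathbf x}_t=cA_{t-1}^{-1}\widehat{\mathbf x}_t$ with $0<c\le1$. Expanding $q_t$ and using the update condition, we obtain

$$q_t\le q_{t-1}+2ca_ty_tf_{t-1}(\mathbf x_t)+a_t^2\ell_t\le\left(\sqrt{q_{t-1}}+a_t\rho_{y_t}\right)^2+a_t^2\ell_t.\tag{A.2}$$

The outer inequality also holds for $t=1$, since $q_1=a_1^2\ell_1$.

**The class radii.** Fix $j$. In this paragraph sums run over the updates on class $j$ up to time $t$. Let $W_s:=M_{j,s}-M_0$, and let $\boldsymbol\mu_s$ be the $a$-weighted mean of these examples up to time $s$. Put $\xi:=\eta_j/M_t\le\theta^5$.

All penalties of class $j$ so far are at least $\xi^{3/4}$. By Jensen's inequality,

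$$Q_s(f)\ge\|\mathbf w\|^2+\xi^{3/4}W_sf(\boldsymbol\mu_s)^2.$$

Since $f(\mathbf x_s)=\langle\mathbf w,\mathbf x_s-\boldsymbol\mu_s\rangle+f(\boldsymbol\mu_s)$, Cauchy–Schwarz gives

$$\ell_s\le\|\mathbf x_s-\boldsymbol\mu_s\|^2+\frac1{\xi^{3/4}W_s}.$$

We sum the first term by the "be the leader" argument (Kalai and Vempala 2005). The minimum over $\mathbf c$ of $\sum_{r\le s}a_r\|\mathbf x_r-\mathbf c\|^2$ is attained at $\boldsymbol\mu_s$, so it grows by at least $a_s\|\mathbf x_s-\boldsymbol\mu_s\|^2$ at update $s$. Its final value is at most $R_j^2M_t$.

For the second term, $\sum_sa_s/W_s\le1+\ln(1/\xi)$, because the first weight is at least $\eta_j$. Hence

$$\eta_j\sum_sa_s\ell_s\le\left(\eta_jR_j^2+\xi^{1/4}(1+\ln(1/\xi))\right)M_t.$$

The second summand is $O(\xi^{1/5})=O(\theta)$. Adding the two classes and using (2.3), we get

$$V_t:=\sum_{s\le t}\eta_{y_s}a_s\ell_s\le(1+O(\theta))M_t.\tag{A.3}$$

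**Growth and balance.** Let $P_t:=\sum_j\rho_jM_{j,t}$. Then $P_t\le\rho M_t$ and $P_t-P_{t-1}=a_t\rho_{y_t}$. Suppose that a constant $\kappa>0$ satisfies

$$\kappa^2+\kappa P_s/\sqrt{V_s}\ge1+\rho\sqrt{M_s}\quad\text{for }1\le s\le t.\tag{A.4}$$

With $E_s:=\kappa\sqrt{V_s}$, it follows that

$$(P_s+E_s)^2-(P_s+E_{s-1})^2\ge(E_s^2-E_{s-1}^2)\left(1+\frac{P_s}{E_s}\right)\ge\eta_{y_s}a_s\ell_s\left(1+\rho\sqrt{M_s}\right)\ge a_s^2\ell_s.$$

Induction with (A.2) then gives

$$\sqrt{q_t}\le P_t+\kappa\sqrt{V_t}.\tag{A.5}$$

We use this twice. First, $\kappa^2=1+2\rho$ satisfies (A.4) because $M_s\le3$. Together with (A.3), this gives $q_t=O(M_t)$. For the constant function $1$ we have $L_t(1)=M_{+1,t}-M_{-1,t}$ and

$$Q_t(1)=\sum_{s\le t}a_s\beta_s\le2\eta^{3/4}\int_0^{M_t}M^{-3/4}\,dM=8\eta^{3/4}M_t^{1/4}.$$

So (A.1) shows that the counters stay together:

$$|M_{+1,t}-M_{-1,t}|=O\!\left(M_t(\eta/M_t)^{3/8}\right)=O(\theta M_t).\tag{A.6}$$

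It follows that $P_s\ge(1-O(\theta))\rho M_s$. By (A.3), condition (A.4) therefore holds for some $\kappa=1+O(\theta)$. The second use of (A.5) gives

$$\sqrt{q_t}\le\rho M_t+(1+O(\theta))\sqrt{M_t}.\tag{A.7}$$

**The separating hyperplane.** Shrink the unit normal of the separating hyperplane and shift its bias, so that the resulting function $f^*$ has $\min_{i:y_i=j}j f^*(\mathbf x_i)=\Delta/2$ on each class of the sample. Its normal has length at most one. Hence $r_s:=y_sf^*(\mathbf x_s)$ satisfies

$$\Delta/2\le r_s\le\Delta/2+2R_{y_s}.$$

Since $R_j\sqrt{\eta_j}\le1$, we have $\beta_sr_s=O(\eta^{1/4}M_s^{-3/4})$.

Put $X_s:=L_s(f^*)$ and $N:=Q_t(f^*)$. By (A.1), $X_s=O(\sqrt{NM_s})$ for all $s\le t$. As the $r_s$ are nonnegative, their squares can be bounded through their sum, a device also used by Sakaue et al. (2025). Summation by parts gives

$$\begin{aligned}N&\le1+O(\eta^{1/4})\sum_{s\le t}M_s^{-3/4}(X_s-X_{s-1})\\&\le1+O(\eta^{1/4}\sqrt N)\int_{M_0}^\infty M^{1/2}M^{-7/4}\,dM\\&\le1+O(\theta)\sqrt N.\end{aligned}$$

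Thus $N\le1+O(\theta)$. By (A.1) and (A.7),

$$X_t\le\rho M_t+\sqrt{M_t}+O(\theta).$$

On the other hand, (A.6) and $M_0\le\theta$ give

$$X_t\ge\frac\Delta2\left(M_{+1,t}+M_{-1,t}-2M_0\right)\ge(1+\rho)M_t-O(\theta).$$

Hence $M_t\le\sqrt{M_t}+O(\theta)$, and so $M_t\le1+O(\theta)$, as claimed.

**Counting.** By the definition of the weights,

$$\eta_jt_j=\sum_{s\le t:\,y_s=j}\frac{M_{j,s}-M_{j,s-1}}{1+\rho\sqrt{M_{j,s-1}}}.$$

This is a left Riemann sum of a nonincreasing function with values in $(0,1]$, over a subinterval of $[0,1+O(\theta)]$. It exceeds the corresponding integral by at most $\max_sa_s=O(\eta)$. By (2.2),

$$\eta_jt_j\le H+O(\theta)\le(1+O(\theta))H.\qquad\square$$

## B. Proof of Proposition 2.2

The bound decreases in $\Delta$, so we may take $\Delta$ to be the distance between the convex hulls of the classes.

The algorithm keeps a point $\mathbf p_j$ in each hull, starting from any example of that class. Put $\delta:=\|\mathbf p_{+1}-\mathbf p_{-1}\|\ge\Delta$ and $\mathbf w:=(\mathbf p_{+1}-\mathbf p_{-1})/\delta$. It runs stages $\sigma=1/2,1/4,\dots$, ending with the first $\sigma\le\varepsilon$. An example $\mathbf x$ of class $j$ causes an update if

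$$j\langle\mathbf w,\mathbf p_j-\mathbf x\rangle>\sigma\delta/2.$$

The update moves $\mathbf p_j$ to the point of the segment $[\mathbf p_j,\mathbf x]$ nearest to $\mathbf p_{-j}$. A stage ends after a pass without updates.

At the end of a stage the classes are separated by a slab of width $(1-\sigma)\delta$ normal to $\mathbf w$. Dividing the last slab in the ratio $\Gamma_{+1}:\Gamma_{-1}$ gives the stated margins. No such slab is wider than $\Delta$, and $\delta$ never increases. So throughout stage $\sigma$,

$$(1-2\sigma)^2\Delta^{-2}\le\delta^{-2}\le\Delta^{-2}.\tag{B.1}$$

Let $S_j:=R_j(R_j+\Delta)$. An update on class $j$ implies $\sigma\delta<4R_j$. In the first stage this gives $\delta<8R_j$, and in later stages $\delta\le2\Delta$ by (B.1). In either case $\nu:=\sigma\delta^2/(32S_j)\le1$. Moving the fraction $\nu$ along the segment reduces $\delta^2$ by at least

$$\nu\sigma\delta^2-4\nu^2R_j^2\ge\frac{\sigma^2\delta^4}{37S_j}.$$

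Hence $\delta^{-2}$ grows by at least $\sigma^2/(37S_j)$. By (B.1), the stage has at most $148S_j/(\sigma\Delta^2)$ updates on class $j$. Finally, the values $1/\sigma$ add up to less than $4/\varepsilon$. $\square$

## C. Proof of Theorem 2.3

We use a fresh orthogonal direction in every round, in the manner of Nemirovski and Yudin (1983). For $\rho\sqrt q<1$ define

$$\Psi(q):=\int_0^q\frac{dp}{(1-\rho\sqrt p)^2}.$$

The substitution $\sqrt M=\sqrt p/(1-\rho\sqrt p)$ shows that $\Psi(\Delta^{-2})=H$. Note that $\pi_j\rho\le\zeta R_j/2$, and put $h_j:=R_j-\pi_j\rho$.

The adversary continues as long as (2.5) fails. It keeps a vector $\mathbf u$, initially zero, such that $\langle\mathbf u,\mathbf x\rangle=j\pi_j$ for every earlier example $\mathbf x$ of class $j$. It also maintains

$$v:=1-\rho\|\mathbf u\|>0,\qquad\Psi(\|\mathbf u\|^2)\le(1-\zeta)^{-2}\sum_j\pi_j\eta_jt_j.\tag{C.1}$$

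Given $(\mathbf w,b)$, it chooses a unit vector $\mathbf e$ orthogonal to $\mathbf w$ and to all earlier such vectors. This is possible because the failure of (2.5) implies $t+2\le n$. Both $\mathbf u$ and the earlier examples lie in the span of the earlier vectors.

Let $\bar{\mathbf u}:=\mathbf u/\|\mathbf u\|$, or $\bar{\mathbf u}:=\mathbf 0$ in the first round, and consider the two candidates

$$\mathbf x^{(j)}:=j\,(\pi_j\rho\,\bar{\mathbf u}+h_j\mathbf e),\qquad j=\pm1.$$

They satisfy $\|\mathbf x^{(j)}\|\le R_j$ and

$$\sum_jj\left(\langle\mathbf w,\mathbf x^{(j)}\rangle+b\right)=\rho\langle\mathbf w,\bar{\mathbf u}\rangle\le(\rho_{+1}+\rho_{-1})\|\mathbf w\|.$$

So $(\mathbf x^{(j)},j)$ is a violation for at least one $j$. The adversary presents it and adds $(\pi_jv/h_j)\mathbf e$ to $\mathbf u$. The new example then has $\langle\mathbf u,\mathbf x^{(j)}\rangle=j\pi_j$, and the earlier inner products are unchanged.

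In this step $\|\mathbf u\|^2$ grows by $(\pi_jv/h_j)^2$, and the new value of $v$ is at least $v(1-\pi_j\rho/h_j)>0$. Therefore $\Psi(\|\mathbf u\|^2)$ grows by at most

$$\frac{\pi_j^2}{(h_j-\pi_j\rho)^2}\le\frac{\pi_j^2}{(1-\zeta)^2R_j^2}=\frac{\pi_j\eta_j}{(1-\zeta)^2},$$

which preserves (C.1).

Since (2.5) failed before the round, the bound in (C.1) is at most $H$ after it. Thus $\|\mathbf u\|\le1/\Delta$, and the hyperplane $(\mathbf u,0)$ has margins at least $\pi_j\Delta$. Every round raises one of the $t_j$, so (2.5) eventually holds. $\square$

## D. Proof of Theorem 2.4

**1.** Let $d:=n+1$ and $\bar{\mathbf x}:=(\mathbf x',R)'/(\sqrt2R)$. For the separating hyperplane, let $\mathbf u:=(\mathbf w',b/R)'/\sqrt2$. These vectors have norm at most one, and $y\langle\mathbf u,\bar{\mathbf x}\rangle\ge\Gamma/(2R)$. Put

$$p:=e^{-K/2}/2,\qquad\sigma^2:=\Gamma^2/(32KR^2).$$

Each $\mathbf v\in\mathbb R^d$ votes $\operatorname{sign}\langle\mathbf v,\bar{\mathbf x}\rangle$, with initial weights $\mathcal P:=\mathcal N(\mathbf 0,(\sigma^2+1/d)I)$. We predict $+1$ if its voters hold at least the fraction $p$ of the weight. After a mistake, the weights of the wrong voters are multiplied by $p$.

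A mistake on class $+1$ multiplies the total weight $W$ by at most $2p$. A mistake on class $-1$ multiplies it by at most $1-p/2$. Hence

$$\ln W\le-(Kt_{+1}+pt_{-1})/2.$$

A voter drawn from $\mathcal Q:=\mathcal N(\mathbf u,\sigma^2I)$ errs on a given example with probability at most $e^{-4K}$. Moreover $e^{-4K}\ln(1/p)\le p/4$. Jensen's inequality therefore gives

$$\ln W\ge-\frac{pt}4-\mathrm{KL}(\mathcal Q\,\|\,\mathcal P),\qquad\mathrm{KL}(\mathcal Q\,\|\,\mathcal P)\le\frac d2\ln\left(1+\frac1{d\sigma^2}\right)=O(KB).$$

As $p\le K$, we conclude that $Kt_{+1}+pt_{-1}=O(KB)$. Part 1 follows because $K/p=O(e^K)$.

**2.** There are $N:=\lceil e^K\rceil$ unit vectors $\mathbf g_1,\dots,\mathbf g_N$ in dimension $d_0=O(K)$ with pairwise inner products at most $1/2$. Normalised random sign vectors have this property with positive probability, by Hoeffding's inequality. Put

$$k:=\left\lfloor\min\left\{\frac{n-1}{d_0},\left(\frac R{36\Gamma}\right)^2\right\}\right\rfloor\ge1,\qquad h:=1+\left\lfloor\log_8\frac R{36\Gamma\sqrt k}\right\rfloor.$$

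The hidden normal $\mathbf u$ has $k$ blocks of $d_0$ coordinates and one extra coordinate equal to 1. Each block has the form $k^{-1/2}\sum_{l=0}^{h-1}8^{-l}\mathbf g^{(l)}$. The adversary chooses the $kh$ terms $\mathbf g^{(l)}\in\{\mathbf 0,\mathbf g_1,\dots,\mathbf g_N\}$ one at a time, in increasing order of $l$ within each block.

To choose a term, let $\mathbf s$ be the part of its block fixed so far. For $i=1,2,\dots$, present the vector $\mathbf x$ which equals $\mathbf g_i$ on this block, has extra coordinate $-\langle\mathbf g_i,\mathbf s\rangle-\frac34\,8^{-l}k^{-1/2}$, and is zero elsewhere. Always give the label opposite to the prediction. At the first label $+1$, set $\mathbf g^{(l)}:=\mathbf g_i$ and move to the next term. After $N$ labels $-1$, set $\mathbf g^{(l)}:=\mathbf 0$.

Whatever the later choices are,

$$\langle\mathbf u,\mathbf x\rangle=8^{-l}k^{-1/2}\left(\langle\mathbf g_i,\mathbf g^{(l)}\rangle-\tfrac34+r\right),\qquad|r|\le\tfrac17.$$

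This has the sign of the label and magnitude at least $8^{-l}/(10\sqrt k)$. Also $\|\mathbf u\|\le1.6$ and $\|\mathbf x\|\le\sqrt5$. After scaling the examples by $R/\sqrt5$, the margin is at least $8^{1-h}R/(36\sqrt k)\ge\Gamma$.

Each term causes one mistake on class $+1$ or $N$ mistakes on class $-1$. Hence $t_{+1}\ge kh/2$ or $t_{-1}\ge Nkh/2$.

Finally, let $A:=R^2/\Gamma^2$ and $\phi(x):=x\ln(1+A/x)$. Then $kh=\Omega(\phi(k))$ and $k=\Omega(\min\{n/K,A\})$. The function $\phi$ is positive, increasing, concave and bounded by $\phi(A)/\ln2$. Therefore $kh=\Omega(\phi(n/K))=\Omega(B)$. $\square$
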